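\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TM}{\mathsf{T}}
\newcommand{\ev}{\mathrm{ev}}

\title{Stability under Arbitrary Switching Is Undecidable,\\ with an Application to Regularized Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switched linear systems are a basic model in control theory and a main tool in the analysis of Q-learning. In regularized Q-learning, the regularization weight is selected through sufficient conditions for the stability of such a system. An effective necessary and sufficient condition has been sought for decades. We prove that there is none: no algorithm decides whether a continuous-time switched linear system is asymptotically stable under arbitrary switching. This holds for two integer matrices of a fixed dimension, even when the system is positive, all trajectories are bounded, and every periodic switching signal is stabilizing. Consequently, the size of a common Lyapunov function has no computable bound. We also embed the construction in a Markov decision process with three actions, and show that it is undecidable whether a given weight stabilizes the switching model of regularized Q-learning.
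\end{abstract}

\section{Introduction}

Q-learning can diverge when it is combined with linear function approximation~\citep{baird}. Lee and He~\citep{leehe} observed that its ordinary differential equation (O.D.E.) is a switching system whose modes are indexed by greedy policies. Using this view, Lim and Lee~\citep{regq} proved convergence of regularized Q-learning (RegQ), which shifts every mode by $-\eta I$. They choose $\eta$ so that all modes are diagonally dominant, or all are negative definite. Regularization biases the solution, so one would like to know exactly which weights make the switching system stable. As they point out, this runs into a long-standing open problem: to find an effective condition for the stability of a switched linear system.

That problem is much older than its use in reinforcement learning. Stability under arbitrary switching is the first of the basic problems listed by Liberzon and Morse~\citep{lm}. Converse Lyapunov theorems~\citep{mp} show that every stable system has a finite certificate of stability. They do not say when the search for a certificate may be abandoned. The problem is NP-hard~\citep{go}, and to our knowledge it has been unknown whether it can be solved at all.

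The goal of this paper is to show that it cannot. Our contributions are the following.
\begin{enumerate}
\item Asymptotic stability of $\dot x_t=M_{\sigma_t}x_t$ under arbitrary switching is undecidable, already for two integer matrices of a fixed dimension (Theorem~\ref{thm:main}).
\item No computable function bounds the degree of a polynomial Lyapunov function, or the number of faces of a polyhedral one (Corollary~\ref{cor:lyap}).
\item It is undecidable whether some switching signal keeps all trajectories bounded (Theorem~\ref{thm:bounded}).
\item For every fixed rational discount factor and weight $\eta$, stability of the switching model of RegQ is undecidable (Theorem~\ref{thm:regq}).
\end{enumerate}

The difficulty is that the system is linear and the switching is unrestricted, so nothing in the model can test the state or enforce a rule. We use the fact that fast switching between two modes imitates any scalar input with values in an interval. A single polynomial identity can force such an input to spell out an infinite run of a Turing machine. We then build a linear system that decays whenever this identity is violated.

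\medskip\noindent\textbf{Related works}:

The closest result in continuous time is the NP-hardness theorem of Gurvits and Olshevsky~\citep{go}; see~\citep{vj} for a survey. Exact criteria are known in special cases, such as two modes in the plane~\citep{boscain}. The complexity of a Lyapunov function is known not to be bounded in terms of the dimension alone~\citep{mbc,aj}. Those results leave room for a bound that also depends on the size of the entries, which Corollary~\ref{cor:lyap} excludes.

In discrete time, Blondel and Tsitsiklis~\citep{bt} proved that it is undecidable whether the joint spectral radius $\rho$ satisfies $\rho\le1$, and Blondel and Canterini~\citep{bc} obtained this in fixed dimension. Asymptotic stability is the strict inequality $\rho<1$, which these theorems do not cover~\citep{jungers}. In their reductions, a finite computation produces one expanding product. For asymptotic stability, a finite computation must instead make \emph{every} switching signal contract.

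Stability is undecidable for piecewise affine and saturated systems~\citep{bbkpt,bbkt}, where the state selects the mode. From these works we take the use of Hooper's mortality theorem~\citep{hooper} and the encoding of a tape by two real numbers. Solvability of polynomial difference equations in real sequences is undecidable by~\citep{psw}; we need a version with bounded solutions, which we prove. Gluing solutions of an algebraic differential equation at flat points is an idea of Rubel~\citep{rubel}. Recovering a state from the derivatives of a generic scalar output goes back to Takens~\citep{takens}, and linearization by monomials to Carleman~\citep{carleman}.

The switching system analysis of linear Q-learning has recently been developed further, with certificates based on the joint spectral radius~\citep{leelim,lee26}.

\section{Preliminaries and Notations}

\subsection{Notations}

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathbf 1$ for the all-ones vector. The symbol $\le$ between matrices is entrywise. A matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. If $M\le M'$ are Metzler, then $0\le e^{tM}\le e^{tM'}$ for $t\ge0$. Differential equations and inequalities for locally Lipschitz functions are understood almost everywhere.

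\subsection{Switching system}

Given finitely many matrices $M_\sigma\in\R^{n\times n}$, called modes, consider
\begin{equation}\label{eq:switch}
\dot x_t=M_{\sigma_t}x_t,\qquad t\ge0.
\end{equation}
A \emph{switching signal} $t\mapsto\sigma_t$ is piecewise constant, with finitely many switches in each bounded interval. The system is \emph{asymptotically stable} if, for every signal, the origin is Lyapunov stable and attracts all trajectories. It is \emph{exponentially stable} if there are $C,\lambda>0$ such that $\|x_t\|\le Ce^{-\lambda t}\|x_0\|$ for all signals and initial states. Each instance in our stability reductions is either exponentially stable or has a trajectory that does not tend to zero. The results therefore apply to both definitions.

\subsection{Q-learning with linear function approximation}

Consider a finite Markov decision process (MDP) with transition matrix $P$, expected reward vector $R$, and discount factor $\gamma\in(0,1)$. The feature matrix $X$ has rows $x(s,a)^\top\in\R^h$ and full column rank. The diagonal matrix $D$ contains the sampling distribution $d(s,a)>0$. For a deterministic policy $\pi$, let $(\Pi^\pi Q)(s)=Q(s,\pi(s))$ and
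\[
A_\pi:=X^\top DX-\gamma X^\top DP\Pi^\pi X.
\]
The O.D.E. of RegQ with weight $\eta\ge0$ is~\citep{regq}
\begin{equation}\label{eq:ode}
\dot\theta_t=-(A_{\pi_t}+\eta I)\theta_t+X^\top DR,
\end{equation}
where $\pi_t$ is greedy for $X\theta_t$. The right-hand side does not depend on how ties are broken.

The parameters for which $\pi$ is greedy form a closed convex cone $K_\pi$. Let $\mathcal G$ be the set of policies whose cone has nonempty interior. The union of these cones is closed and dense, so it equals $\R^h$. The \emph{switching model of RegQ} is~\eqref{eq:switch} with modes $-(A_\pi+\eta I)$, $\pi\in\mathcal G$. Its stability has a direct meaning for the learning dynamics.

\begin{lemma}\label{lem:meaning}
The switching model of RegQ is exponentially stable if and only if there are $C,\lambda>0$ with the following property. For every piecewise continuous reward $R=R_t$ with $\|R_t\|\le1$, any two solutions of~\eqref{eq:ode} satisfy $\|\theta_t-\theta'_t\|\le Ce^{-\lambda t}\|\theta_0-\theta'_0\|$.
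\end{lemma}

Appendix~\ref{app:meaning} contains the proof.

\subsection{Mortality of Turing machines}

An instruction of a deterministic Turing machine reads the state and the scanned symbol, changes them, and moves the head left or right. The machine halts when no instruction applies. A configuration consists of any state and any infinite tape, with no restriction on the number of nonblank symbols. The machine is \emph{mortal} if it halts from every configuration, and \emph{immortal} otherwise.

\begin{lemma}[Hooper~\citep{hooper}]\label{lem:hooper}
No algorithm decides whether a given Turing machine is mortal.
\end{lemma}

\section{Polynomial constraints on a scalar signal}

This section expresses immortality by one polynomial constraint, first on a real sequence and then on the state of a stable linear filter. Only the coefficients of the polynomials depend on the machine $\TM$.

\subsection{Polynomial recurrences}

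For a polynomial $p$ in $k+1$ variables, a \emph{$p$-sequence} is a real sequence $(\xi_n)_{n\ge0}$ with $p(\xi_n,\dots,\xi_{n+k})=0$ for all $n$.

\begin{lemma}\label{lem:rec}
Let $k=79$. From $\TM$ one can compute $p\in\Q[\xi_0,\dots,\xi_k]$ of degree at most $1188$ such that the following holds. If $\TM$ is immortal, there is a $p$-sequence with values in $[0,2]$. If $\TM$ is mortal, there is no $p$-sequence.
\end{lemma}

The proof is in Appendix~\ref{app:rec}. It keeps the degree bounded by storing the transition table in the digits of one rational coefficient.

\subsection{A constrained linear filter}

Consider the single-input system
\begin{equation}\label{eq:filter}
\dot z_1=-2z_1+u,\qquad \dot z_j=-2z_j+z_{j-1},\quad j=2,\dots,N.
\end{equation}
A trajectory $z(t)$, $t\ge0$, is \emph{admissible} if $z(0)\in[-1,1]^N$ and its input $u$ is measurable with values in $[-1,1]$. Admissible trajectories remain in $[-1,1]^N$. The next lemma is the central step of the paper.

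\begin{lemma}\label{lem:ade}
There are absolute constants $N,\Delta$ such that from $\TM$ one can compute $g\in\Q[z_1,\dots,z_N]$ with the following properties.
\begin{enumerate}
\item[(a)] $g\ge0$ on $\R^N$, $\deg g\le\Delta$, and the absolute values of the coefficients of $g$ sum to at most one.
\item[(b)] Some admissible trajectory satisfies $g(z(t))=0$ for all $t\ge0$ if and only if $\TM$ is immortal.
\item[(c)] No such trajectory has a piecewise constant input.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:ade} contains the proof. The output $z_N$ is made to be a spline. Its $n$-th piece has the numbers $\xi_n,\dots,\xi_{n+k}$ as coefficients. The newest coefficient enters, and the oldest leaves, through a zero of order $N$, so consecutive pieces fit together. For generic basis polynomials, the filter states of these splines lie in an algebraic set on which every bounded trajectory is again such a spline.

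We call $u$ a \emph{switching input} if it is a switching signal with values in $\{-1,1\}$. For an admissible trajectory, define the accumulated violation
\[
G_t:=\int_0^t g(z(r))\,dr.
\]

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item[(a)] If $\TM$ is mortal, there are $c,T>0$ such that $G_t\ge c\lfloor t/T\rfloor$ for every admissible trajectory.
\item[(b)] If $\TM$ is immortal, some admissible trajectory with a switching input has $G_\infty\le1$.
\item[(c)] In either case, every periodic switching input has an admissible trajectory with $G_\infty=\infty$.
\end{enumerate}
\end{lemma}

This is proved in Appendix~\ref{app:cost}.

\section{Construction}

We now turn the accumulated violation into the decay of a linear system. Let $\varphi(z)$ be the vector of all monomials $z^\alpha$ with $1\le|\alpha|\le\Delta$. Along~\eqref{eq:filter},
\[
\frac{d}{dt}z^\alpha=-2|\alpha|z^\alpha+\sum_{j=2}^N\alpha_jz^{\alpha-e_j+e_{j-1}}+u\alpha_1z^{\alpha-e_1}.
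\]
Thus $\frac{d}{dt}\varphi(z)=B(u)\varphi(z)+uq$, where $q$ is the coordinate vector of the monomial $z_1$ and $B(u)$ is affine in $u$. For $|u|\le1$, row $\alpha$ of $B(u)$ has diagonal entry $-2|\alpha|$, and its other entries have absolute sum at most $|\alpha|$. Hence
\begin{equation}\label{eq:dom}
B(u)_{ii}+\sum_{j\ne i}|B(u)_{ij}|\le-1\qquad\text{for all }i.
\end{equation}
Write $g(z)=g_0+\bar g^\top\varphi(z)$, so that $|g_0|+\|\bar g\|_1\le1$. For a state $x=(m,w)$ with $m\in\R$, define
\begin{equation}\label{eq:lift}
\dot x_t=\Lambda(u(t))x_t,\qquad
\Lambda(u):=\begin{bmatrix}-g_0/4&-\bar g^\top/4\\ uq&B(u)\end{bmatrix}.
\end{equation}
The vector $(1,\varphi(z(t)))$ solves~\eqref{eq:lift} as long as $g(z(t))=0$. Stability, however, concerns all states, and most of them are not vectors of monomials. The following estimate covers all of them.

\begin{lemma}\label{lem:lift}
Let $z$ be admissible, and let $x_t=(m_t,w_t)$ solve~\eqref{eq:lift} with the same input.
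\begin{enumerate}
\item[(a)] For every $x_0$, we have $\|x_t\|\le4e^{-G_t/8}\|x_0\|$.
\item[(b)] If $x_0=(1,\varphi(z(0)))$, then $|m_t-1|\le G_t/3$.
\end{enumerate}
\end{lemma}

The two modes $\Lambda(-1)$ and $\Lambda(1)$ already suffice for undecidability. For the application to Q-learning we need Metzler modes. Let $L$ be the injective linear map that sends $(m,w)$ to the vector of all numbers $m+w_i/2$ and $m-w_i/2$.

\begin{lemma}\label{lem:metzler}
One can compute rational Metzler matrices $M_1,M_2$ with $M_1L=L\Lambda(-1)$ and $M_2L=L\Lambda(1)$.
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:lift} and~\ref{app:metzler}. The dimension of $M_1$ and $M_2$ is the absolute constant $n_0:=2\binom{N+\Delta}{\Delta}-2$.

\section{Undecidability Analysis}

\subsection{Switched linear systems}

\begin{theorem}\label{thm:main}
For every fixed $n\ge n_0$, one can compute from a Turing machine $\TM$ two integer Metzler matrices $M_1,M_2$ of size $n\times n$ for which~\eqref{eq:switch} has the following properties.
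\begin{enumerate}
\item[(a)] Every trajectory satisfies $\|x_t\|\le6\|x_0\|$. Under a periodic switching signal, every trajectory tends to zero. In particular, both modes are Hurwitz.
\item[(b)] If $\TM$ is mortal, the system is exponentially stable.
\item[(c)] If $\TM$ is immortal, some trajectory under some switching signal does not tend to zero.
\end{enumerate}
Therefore, asymptotic stability under arbitrary switching is undecidable for pairs of integer $n\times n$ matrices, even among Metzler pairs that satisfy (a).
\end{theorem}

The proof is in Appendix~\ref{app:main}.

Every exponentially stable system has two kinds of certificate~\citep{mp,mbc}. The first is a positive definite homogeneous polynomial $V$ with $\nabla V(x)^\top M_\sigma x<0$ for all $x\ne0$ and all $\sigma$. Its size is its degree. The second is a matrix $H$ of full column rank with $HM_\sigma=\mathcal L_\sigma H$, where $(\mathcal L_\sigma)_{ii}+\sum_{j\ne i}|(\mathcal L_\sigma)_{ij}|<0$ for all $i$ and $\sigma$. Its size is the number of rows of $H$, and $\|Hx\|$ is a polyhedral Lyapunov function. The diagonal dominance condition of~\citep{regq} is the case $H=I$.

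\begin{corollary}\label{cor:lyap}
There is no computable function $\beta$ such that every exponentially stable pair of integer $n_0\times n_0$ matrices with entries in $[-K,K]$ has a certificate, of either kind, of size at most $\beta(K)$.
\end{corollary}

Reversing one sign in~\eqref{eq:lift} gives a result for the case where the signal is chosen by the designer.

\begin{theorem}\label{thm:bounded}
For pairs of integer matrices of a certain fixed dimension, it is undecidable whether there is a switching signal under which all trajectories of~\eqref{eq:switch} are bounded.
\end{theorem}

Both statements are proved in Appendix~\ref{app:cor}.

\subsection{Regularized Q-learning}

The weight $\eta$ multiplies each trajectory of the switching model by $e^{-\eta t}$. Hence there is a critical value $\eta^*\in\R$ such that the model is exponentially stable exactly when $\eta>\eta^*$. The conditions in~\citep{regq} are upper bounds on $\eta^*$.

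The modes of Q-learning are not arbitrary, because they are the linear pieces of one continuous vector field. In particular, if there are only two, their difference has rank at most one. We get around this by connecting $M_1$ to $M_2$ through entrywise smaller Metzler matrices, which cannot destroy stability.

\begin{theorem}\label{thm:regq}
Fix rational numbers $\gamma\in(0,1)$ and $\eta\ge0$. No algorithm decides, from rational data $(P,d,X)$, whether the switching model of RegQ is asymptotically stable, or whether $\eta>\eta^*$. This remains true for deterministic MDPs with three actions, a bounded number of states, $h=n_0+1$, and $X^\top DX=I$.
\end{theorem}

Appendix~\ref{app:regq} contains the proof. By Lemma~\ref{lem:meaning}, it is equally undecidable whether a given weight makes~\eqref{eq:ode} forget its initialization exponentially fast, uniformly over time-varying rewards. The theorem concerns this uniform property, and not convergence for one fixed reward. Its features have entries of both signs, whereas the convergence proof in~\citep{regq} assumes nonnegative features.

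\section{Conclusion}

We showed that continuous-time switched linear systems admit no effective criterion for stability under arbitrary switching, even with two modes in a fixed dimension. The same is true of the switching model of RegQ. Every terminating test that certifies only stable systems must therefore miss some stable ones.

Our instances lie on or close to the stability boundary, so the results do not rule out approximating $\eta^*$. The dimension $n_0$ is very large, and we made no attempt to reduce it. The proof relies on fast switching, and it does not settle the discrete-time problem $\rho<1$. It also leaves open the decidability of asymptotic stabilization, and of the Q-learning model in which all policies, greedy or not, are modes.

\appendix
\section{Appendix}

\subsection{Auxiliary lemmas}

The following three algebraic facts are standard.

\begin{lemma}\label{lem:generic}
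Let $\Omega$ be a Zariski open subset of $\C$ or $\C^2$. Let $Y(s,\rho)$ be an $a\times b$ matrix, polynomial in $(s,\rho)\in\Omega\times\C^\nu$, with $a\ge b+2$. Suppose that for every $s\in\Omega$, the map $\rho\mapsto Y(s,\rho)$ is affine and onto $\C^{a\times b}$. Then, for all $\rho$ outside a proper algebraic subset of $\C^\nu$, the matrix $Y(s,\rho)$ has rank $b$ for every $s\in\Omega$.
\end{lemma}
\begin{proof}
The matrices of rank less than $b$ form a variety of codimension $a-b+1\ge3$~\citep[Lecture~12]{harris}. For each $s$, the set of $\rho$ at which the rank drops thus has dimension at most $\nu-3$. The set of all such pairs $(s,\rho)$ has dimension at most $\nu-1$, and so does the Zariski closure of its projection to $\C^\nu$.
\end{proof}

\begin{lemma}\label{lem:inverse}
A matrix $Y(s)$ over $\Q[s]$ that has full column rank at every $s\in\C$ has a left inverse over $\Q[s]$.
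\end{lemma}
\begin{proof}
For each maximal minor $\delta_j$, the adjugate of the corresponding submatrix gives a polynomial matrix $K_j$ with $K_jY=\delta_jI$. The minors have no common complex zero, so $\sum_ja_j\delta_j=1$ for some $a_j\in\Q[s]$. Take $\sum_ja_jK_j$.
\end{proof}

\begin{lemma}\label{lem:elim}
Let $W,F_0,\dots,F_r\in\Q[s,y]$, where $y$ is a vector of $N$ variables. Suppose that $W$ has positive degree in $s$ and a nonzero constant leading coefficient. Then one can compute a sum of squares $\hat g\in\Q[y]$ whose real zeros are exactly the points $y\in\R^N$ for which $W,F_0,\dots,F_r$ have a common zero $s\in\C$. Its degree is bounded in terms of the degrees of the given polynomials.
\end{lemma}
\begin{proof}
Take the resultant in $s$ of $W$ and $\sum_j\lambda^jF_j$, where $\lambda$ is a new variable. For each $y$, it is a nonzero constant times $\prod_i\sum_j\lambda^jF_j(s_i,y)$, where the $s_i$ are the roots of $W(\cdot,y)$. This product vanishes identically in $\lambda$ if and only if one factor does. Let $\hat g$ be the sum of the squares of its coefficients with respect to $\lambda$.
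\end{proof}

\subsection{Proof of Lemma~\ref{lem:meaning}}\label{app:meaning}

Let $F(\theta)=-(A_\pi+\eta I)\theta$ for $\theta\in K_\pi$. This map is Lipschitz and positively homogeneous.

Suppose the model is exponentially stable with constants $C,\lambda$. Let $\Phi_\sigma(t)$ be its transition matrix under the signal $\sigma$. The norm $|x|_*:=\sup_{\sigma,t}e^{\lambda t}\|\Phi_\sigma(t)x\|$ satisfies $\|x\|\le|x|_*\le C\|x\|$, and $|e^{tM}x|_*\le e^{-\lambda t}|x|_*$ for each mode $M$. So the logarithmic norm $\lim_{t\downarrow0}(|I+tM|_*-1)/t$ is at most $-\lambda$ for each mode. By convexity, the same holds on the convex hull of the modes. Splitting the segment from $\theta'$ to $\theta$ among the cones $K_\pi$, $\pi\in\mathcal G$, gives $F(\theta)-F(\theta')=\bar M(\theta-\theta')$ with $\bar M$ in this hull. Hence $\frac{d}{dt}|\theta_t-\theta'_t|_*\le-\lambda|\theta_t-\theta'_t|_*$, which gives the claimed estimate.

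Conversely, assume the estimate. Fix a signal $\sigma$, a time $T$, a vector $x$, and an interior point of each cone. For $\epsilon>0$, take a continuous piecewise linear path $\theta_t$ on $[0,T]$ that sits at the point of mode $\sigma_t$, except during a set of times of measure at most $\epsilon$. Since $X^\top D$ has full row rank, this path solves~\eqref{eq:ode} for a piecewise continuous reward. Scaling the path down makes $\|R_t\|\le1$.

Let $\theta'_t$ be the solution with the same reward that starts at $\theta_0+ax$. For small $a>0$, it lies in the cone of mode $\sigma_t$ outside the exceptional times. Gr\"onwall's inequality gives $(\theta'_T-\theta_T)/a=\Phi_\sigma(T)x+O(\epsilon)$, where the constant depends only on $T$, $x$ and the modes. Letting $\epsilon\to0$ yields $\|\Phi_\sigma(T)x\|\le Ce^{-\lambda T}\|x\|$. \qed

\subsection{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

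\textbf{Step 1: a relation on $[0,1]^4$.}
Let the states be $1,\dots,m$ and the symbols $0,\dots,B-1$. The maps $\iota_a(x)=(2a+x)/(2B)$ send $[0,1]$ onto pairwise disjoint subintervals of $[0,1]$. Assign an infinite word $\mathrm w(x)$ to each $x\in[0,1]$ as follows. If $x=\iota_a(x')$ with $x'\in[0,1]$, then $\mathrm w(x)$ is $a$ followed by $\mathrm w(x')$. If there is no such $a$, then $\mathrm w(x)=000\cdots$.

A point $c\in[0,1]^4$ for which $mc_1$ is a state describes a configuration. Its tape is $\mathrm w(c_2)$ to the left of the head, read outward, and $\mathrm w(c_3)$ from the head onward. The coordinate $c_4$ is auxiliary. For an instruction that replaces $(q,a)$ by $(q',a')$ and moves right, form the linear system
\[
mc_1=q,\quad mc'_1=q',\quad c_3=\iota_a(c'_3),\quad c'_2=\iota_{a'}(c_2).
\]
If the instruction moves left, form for each symbol $b$ the system
\[
mc_1=q,\quad mc'_1=q',\quad c_3=\iota_a(c_4),\quad c_2=\iota_b(c'_2),\quad c'_3=\iota_b(\iota_{a'}(c_4)).
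\]
For each system, sum the squares of the differences between the two sides. Multiply these sums and clear denominators, to obtain a nonzero integer polynomial $\Gamma(c,c')$.

If $c,c'\in[0,1]^4$ and $\Gamma(c,c')=0$, then $c'$ describes the successor of the configuration described by $c$. Conversely, given an infinite run, encode each word $a_0a_1\cdots$ by $\sum_i2a_i(2B)^{-i-1}$, and let $c_4$ encode the tape strictly to the right of the head. Consecutive points are then zeros of $\Gamma$. Hence $\TM$ is immortal if and only if
\begin{equation}\label{eq:chain}
\text{there are }c^0,c^1,\ldots\in[0,1]^4\text{ with }\Gamma(c^n,c^{n+1})=0\text{ for all }n.
\end{equation}

\textbf{Step 2: bounding the degree.}
Write $\Gamma$ as a sum of monomials in its eight variables with coefficients $\pm1$, allowing repetitions. For each monomial, list the indices of its variables with multiplicity, followed by $9$ if its sign is positive and by $10$ otherwise. Concatenating the lists gives a program $i_1\cdots i_T$. Put $\jmath_i(x)=(2i+x)/22$ for $1\le i\le10$, and $\omega_0=\jmath_{i_1}\circ\dots\circ\jmath_{i_T}(0)$. The intervals $\jmath_i([0,1])$ are pairwise disjoint and lie in $(0,1]$.

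Consider thirteen registers $r_1,\dots,r_8,\mu,\alpha_+,\alpha_-,\omega,\tau$ with values in $[0,1]$. We allow eleven types of step, with primes denoting new values.
\begin{itemize}
\item Type $i\in\{1,\dots,10\}$ requires $\omega=\jmath_i(\omega')$ and $\tau'=\tau+1/T$. For $i\le8$, it sets $\mu'=\mu r_i$. For $i=9$, it sets $\alpha_+'=\alpha_++\mu/T$ and $\mu'=1$. For $i=10$, it does the same with $\alpha_-$. The other registers are unchanged.
\item Type $0$ requires $\omega=0$ and $\alpha_+=\alpha_-$. It sets $(r_1',\dots,r_4')=(r_5,\dots,r_8)$, $\mu'=1$, $\alpha_\pm'=\tau'=0$, and $\omega'=\omega_0$. The values $r_5',\dots,r_8'$ are free.
\end{itemize}
Since $\tau$ stays in $[0,1]$, any infinite sequence of steps contains a step of type $0$. After such a step, the register $\omega$ forces the types $i_1,\dots,i_T,0$. Just before the last of these steps, $\alpha_+-\alpha_-=\Gamma(r_1,\dots,r_8)/T$, and this must vanish. So an infinite sequence of steps yields~\eqref{eq:chain}. Conversely, given~\eqref{eq:chain}, running the program on each pair $(c^n,c^{n+1})$ keeps all registers in $[0,1]$ and gives an infinite sequence of steps.

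Each type is defined by equations of degree at most two. The step relation is therefore the zero set, within the cube, of a nonnegative rational polynomial of degree at most $44$.

\textbf{Step 3: a scalar sequence.}
Represent register values $(b_1,\dots,b_{13})$ by a block
\[
(2,b_1,\dots,b_{13},\bar b_1,\dots,\bar b_{13}),\qquad \bar b_i^2=b_i(1-b_i).
\]
These equations force $b_i\in[0,1]$ and $|\bar b_i|\le1/2$. Adding the squares of the block equations to the polynomial of Step~2 gives a polynomial $H$ in $54$ variables of degree at most $44$. Its real zeros are exactly the pairs of blocks related by a step. Set
\[
p(\xi_0,\dots,\xi_{79})=\prod_{j=0}^{26}H(\xi_j,\dots,\xi_{j+53}).
\]
Concatenating the blocks of an infinite sequence of steps, with $\bar b_i\ge0$, gives a $p$-sequence in $[0,2]$.

Conversely, in any $p$-sequence, call $n$ good if $H(\xi_n,\dots,\xi_{n+53})=0$. Among any $27$ consecutive indices, one is good. If $n$ is good, none of $\xi_{n+1},\dots,\xi_{n+26}$ equals $2$, so $n+27$ is good. The blocks at $n,n+27,n+54,\dots$ thus form an infinite sequence of steps. \qed

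\subsection{Proof of Lemma~\ref{lem:ade}}\label{app:ade}

Take $p$ and $k$ from Lemma~\ref{lem:rec}, and let $N=4k+10$. For a function $v$ of one variable, write
\[
Jv=(v,v',\dots,v^{(N-1)}).
\]
In this proof, the coordinates of such vectors and the basis vectors $e_j$ are indexed by $0,\dots,N-1$. We write $y^\ev=(y_0,y_2,\dots,y_{N-2})$.

\textbf{Step 1: the basis polynomials.}
We choose $f,\psi_0,\dots,\psi_k\in\Q[s]$ with $\deg\psi_i<\deg f=4N$ and with the boundary values
\begin{gather*}
Jf(0)=Jf(1)=e_1,\qquad J\psi_k(0)=J\psi_0(1)=0,\\
J\psi_i(0)=e_{i+2}\quad(i<k),\qquad J\psi_i(1)=e_{i+1}\quad(i>0).
\end{gather*}
Let $V_*=\operatorname{span}_\C(e_2,\dots,e_{k+1},e_{N-1})$. We also require the following, for all distinct $s,s'\in\C\setminus\{0,1\}$.
\begin{enumerate}
\item[(G1)] $\psi_k^{(N)}(0)\ne0$ and $\psi_0^{(N)}(1)\ne0$.
\item[(G2)] The $2k+3$ vectors $J\psi_i(s)$, $J\psi_i(s')$, $Jf(s)-Jf(s')$ are linearly independent.
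\item[(G3)] The $k+2$ vectors $J\psi_i(s)$, $Jf(s)-e_1$ are linearly independent modulo $V_*$.
\item[(G4)] The $2k+3$ vectors $(J\psi_i(s))^\ev$, $(J\psi_i'(s))^\ev$, $(Jf'(s))^\ev$ are linearly independent.
\end{enumerate}
To see that such a choice exists, let $f^0,\psi_i^0$ be the Hermite interpolants of degree less than $2N$ for the boundary values, and put
\[
\psi_i=\psi_i^0+s^N(1-s)^N\rho_i,\qquad f=f^0+s^N(1-s)^N(s^{2N}+\rho_{k+1}),
\]
where each $\rho_i$ has degree less than $2N$. The degrees and boundary values are then correct, and (G1) fails only on two hyperplanes of the coefficient space.

For distinct $s,s'\notin\{0,1\}$, consider the linear map that sends $\rho_i$ to the derivatives of order less than $N$ of $t^N(1-t)^N\rho_i(t)$ at $t=s$ and $t=s'$. An element of its kernel has two zeros of order at least $N$, so it is zero. The map is therefore a bijection onto $\C^{2N}$. Hence the values of $Jf$ and of all $J\psi_i$ at $s$ and $s'$ can be prescribed freely.

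It follows that each of the matrices in (G2)--(G4) is a surjective affine function of the coefficients. For (G4), note that $(J\psi_i)^\ev$ and $(J\psi_i')^\ev$ consist of disjoint sets of coordinates of $J\psi_i$. The three matrices have sizes
\[
(4k+10)\times(2k+3),\qquad(3k+9)\times(k+2),\qquad(2k+5)\times(2k+3).
\]
By Lemma~\ref{lem:generic}, all four conditions hold outside a proper algebraic set, and hence at some rational point. We fix this point once. It does not depend on $\TM$.

Define $\Psi(s,\xi)=f(s)+\sum_{i=0}^k\xi_i\psi_i(s)$, and let $J$ act on the variable $s$. The boundary values give
\begin{equation}\label{eq:glue}
J\Psi(0,\xi)=e_1+\sum_{i=0}^{k-1}\xi_ie_{i+2},\qquad
J\Psi(1,\xi)=e_1+\sum_{i=0}^{k-1}\xi_{i+1}e_{i+2}.
\end{equation}
Thus $J\Psi(1,\xi)=J\Psi(0,\xi')$ if and only if $\xi'_i=\xi_{i+1}$ for all $i<k$.

\textbf{Step 2: a family of disjoint affine spaces.}
The matrix
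\[
Y(s)=\Big[\frac{J\psi_0(s)}{1-s},\ J\psi_1(s),\ \dots,\ J\psi_{k-1}(s),\ \frac{J\psi_k(s)}{s}\Big]
\]
has polynomial entries. By (G1), its last column at $s=0$ and its first column at $s=1$ are nonzero multiples of $e_{N-1}$. So at both points its columns form a basis of $V_*$. At all other points it has full column rank by (G3). Lemma~\ref{lem:inverse} gives a polynomial left inverse $K(s)$.

Let $E_s=Jf(s)+Y(s)\C^{k+1}$. Then $E_0=E_1=e_1+V_*$, and $J\Psi(s,\xi)\in E_s$ for all $s$ and $\xi$. By (G2) and (G3),
\begin{equation}\label{eq:disjoint}
E_s\cap E_{s'}=\emptyset\quad\text{whenever }s\ne s'\text{ and }\{s,s'\}\ne\{0,1\}.
\end{equation}
Put $\zeta(s,y)=K(s)(y-Jf(s))$. The condition $y\in E_s$ is the polynomial system
\begin{equation}\label{eq:member}
y=Jf(s)+Y(s)\zeta(s,y).
\end{equation}
If $s\notin\{0,1\}$ and $y\in E_s$, then $y=J\Psi(s,\xi)$ for exactly one $\xi$, namely
\begin{equation}\label{eq:xi}
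\xi(s,y)=\Big(\frac{\zeta_0}{1-s},\zeta_1,\dots,\zeta_{k-1},\frac{\zeta_k}{s}\Big).
\end{equation}

Next, let $W(s,y)$ be the determinant of rows $0,\dots,k+1$ of the matrix
\[
[J\psi_0(s),\dots,J\psi_k(s),Jf(s)-y].
\]
It vanishes whenever $y\in E_s$. Indeed, for $s\notin\{0,1\}$ the last column is a combination of the others, and for $s\in\{0,1\}$ one column is zero.

We claim that $W$ has positive degree in $s$ and a nonzero constant leading coefficient. The $\psi_i$ are linearly independent, so constant invertible column operations replace them by polynomials of distinct degrees $d_0,\dots,d_k<4N$. Put $d=\sum_id_i-(k+1)(k+2)/2$. The part of $W$ that does not involve $y$ is a Wronskian of polynomials of distinct degrees. Its degree is exactly $d+4N$, because the coefficient of that power is a nonzero multiple of the Vandermonde determinant of the degrees. The cofactor of $y_j$ has degree at most $d+j\le d+k+1<d+4N$. Finally, $d\ge-(k+1)$, so $d+4N>0$. This proves the claim. In particular, the roots of $W(\cdot,y)$ stay bounded when $y$ does.

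\textbf{Step 3: the algebraic set.}
The expression
\begin{equation}\label{eq:ptilde}
(s(1-s))^{1+\deg p}\,p(\xi(s,y))
\end{equation}
is a polynomial in $(s,y)$ that vanishes for $s\in\{0,1\}$. Apply Lemma~\ref{lem:elim} to $W$, the equations~\eqref{eq:member}, and~\eqref{eq:ptilde}. This gives a computable polynomial $\hat g\ge0$ whose degree is bounded by an absolute constant.

If a real vector $y$ lies in $E_s$, then it also lies in $E_{\bar s}$, so $s$ is real by~\eqref{eq:disjoint}. The real zero set of $\hat g$ is therefore exactly
\begin{equation}\label{eq:Z}
Z=(E_0\cap\R^N)\ \cup\ \{J\Psi(s,\xi): s\in\R\setminus\{0,1\},\ \xi\in\R^{k+1},\ p(\xi)=0\}.
\end{equation}

\textbf{Step 4: every bounded solution encodes a $p$-sequence.}
Let $v\in C^{N-1}([0,\infty))$ be bounded, and suppose that $y(t):=Jv(t)\in Z$ for all $t$. Let $\mathcal T=\{t:y(t)\in E_0\}$. This set is closed. On it, $v=0$ and $v'=1$, so its points are isolated. Hence it has finitely many points in each bounded interval.

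Consider an open interval disjoint from $\mathcal T$. On it, \eqref{eq:disjoint} and~\eqref{eq:Z} give unique real $s(t)\notin\{0,1\}$ and $\xi(t)$ with $y(t)=J\Psi(s(t),\xi(t))$, and $p(\xi(t))=0$.

The function $s$ is continuous. Indeed, if $t_n\to t$, the numbers $s(t_n)$ are roots of $W(\cdot,y(t_n))$ and are thus bounded. Any limit point $s'$ satisfies $y(t)\in E_{s'}$ by~\eqref{eq:member}, so $s'=s(t)$. By~\eqref{eq:xi}, $\xi$ is continuous as well.

Let $\Theta(s,\xi)=(J\Psi(s,\xi))^\ev$. Its partial derivatives are
\[
\partial_s\Theta=(Jf'(s))^\ev+\sum_i\xi_i(J\psi_i'(s))^\ev,\qquad\partial_{\xi_i}\Theta=(J\psi_i(s))^\ev.
\]
By (G4), they are linearly independent for $s\notin\{0,1\}$. So $\Theta$ has a smooth local left inverse near each such point. The function $\Theta(s(t),\xi(t))=y(t)^\ev$ is $C^1$, because it involves only derivatives of $v$ of order at most $N-2$. Together with continuity, this shows that $(s(t),\xi(t))$ is $C^1$.

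For even $j\le N-2$, we have $\dot y_j=y_{j+1}=\partial_s^{j+1}\Psi(s(t),\xi(t))$. Comparing with the chain rule gives
\[
\dot s\,\partial_s\Theta+\sum_i\dot\xi_i\,\partial_{\xi_i}\Theta=\partial_s\Theta.
\]
Hence $\dot s=1$ and $\dot\xi=0$. On the whole interval, $v(t)=\Psi(t-a,\xi)$ for a constant $a$ and a constant zero $\xi$ of $p$. This is a polynomial of degree $4N$ in $t$.

Since $v$ is bounded, no such interval is unbounded. So $\mathcal T$ is an infinite sequence $t_0<t_1<\cdots$. Let $\xi^n$ be the value of $\xi$ on $(t_n,t_{n+1})$. By continuity and~\eqref{eq:disjoint}, the limits of $s(t)$ at both ends of this interval belong to $\{0,1\}$. As $\dot s=1$, they are $0$ and $1$, in this order. Continuity of $y$ at $t_{n+1}$ gives $J\Psi(1,\xi^n)=J\Psi(0,\xi^{n+1})$. By~\eqref{eq:glue}, the vectors $\xi^n$ are the consecutive windows of one sequence, which is a $p$-sequence.

\textbf{Step 5: passing to the filter.}
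Let $U\ge1$ be an integer that bounds $|\partial_s^j\Psi(s,\xi)|$ for $0\le j\le N$, $s\in[0,1]$, and $\xi\in[0,2]^{k+1}$. Put $\kappa=3^NU$. For an admissible trajectory, $v=\kappa z_N$ is of class $C^{N-1}$, and
\begin{equation}\label{eq:flat}
z_j=\kappa^{-1}\Big(\frac d{dt}+2\Big)^{N-j}v,\qquad u=\kappa^{-1}\Big(\frac d{dt}+2\Big)^Nv.
\end{equation}
The first relation is triangular, so $Jv=Sz$ for a fixed invertible rational matrix $S$. Let $g(z)$ be $\hat g(Sz)$ divided by a positive integer that is large enough for (a).

Suppose that $g(z(t))\equiv0$ on an admissible trajectory. Step~4 applies to $v=\kappa z_N$ and gives a $p$-sequence, so $\TM$ is immortal. Moreover, on some interval $v$ is a polynomial of degree $4N$. By~\eqref{eq:flat}, so is $u$, almost everywhere. This proves (c).

Conversely, if $\TM$ is immortal, take a $p$-sequence in $[0,2]$ and set $v(n+s)=\Psi(s,(\xi_n,\dots,\xi_{n+k}))$ for $s\in[0,1]$. By~\eqref{eq:glue}, $v$ is $C^{N-1}$, and $Jv(t)\in Z$ for all $t$. Define $z$ and $u$ by~\eqref{eq:flat}. They solve~\eqref{eq:filter}, and the choice of $\kappa$ gives $|z_j|\le1$ and $|u|\le1$. This proves (b). \qed

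\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

Write~\eqref{eq:filter} as $\dot z=Hz+e_1u$. We have $\|e^{tH}\|\le e^{-t}$ and $\|He_1\|=2$.

(a) Time shifts of admissible trajectories are admissible, so it suffices to find $c,T>0$ with $G_T\ge c$ for all of them. If there are none, then for each $n$ some admissible $z^n$ has $\int_0^ng(z^n(t))\,dt\le1/n$. Pass to a subsequence on which the initial states converge and the inputs converge weak-$*$ in $L^\infty(0,\infty)$. By variation of constants, $z^n$ converges pointwise to an admissible $z$. Dominated convergence gives $\int_0^Tg(z(t))\,dt=0$ for every $T$. So $g(z(t))\equiv0$, which contradicts Lemma~\ref{lem:ade}(b).

(b) Take an admissible $z$ with input $u$ and $g(z(t))\equiv0$. For each $n\ge0$, split $[n,n+1]$ into finitely many intervals of length at most $2^{-n}/(12\Delta)$. On each interval, let $\tilde u$ equal $1$ and then $-1$, with the same integral as $u$. The function $r(t)=\int_0^t(\tilde u-u)$ satisfies $|r|\le2^{-n}/(6\Delta)$ on $[n,n+1]$. Hence $\int_0^\infty|r|\le1/(3\Delta)$.

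Let $\tilde z$ start at $z(0)$ with input $\tilde u$. Integration by parts gives
\[
\tilde z(t)-z(t)=e_1r(t)+\int_0^te^{(t-\tau)H}He_1\,r(\tau)\,d\tau,
\]
so $\int_0^\infty\|\tilde z-z\|\le3\int_0^\infty|r|\le1/\Delta$. By Lemma~\ref{lem:ade}(a), $g$ is $\Delta$-Lipschitz on the cube. Therefore $\int_0^\infty g(\tilde z(t))\,dt\le1$.

(c) The map that advances~\eqref{eq:filter} by one period is a contraction of the cube. Its fixed point gives a periodic admissible trajectory. Along it, $g$ is continuous, periodic and nonnegative, and it is not identically zero by Lemma~\ref{lem:ade}(c). \qed

\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

Abbreviate $\varphi=\varphi(z(t))$ and $g=g(z(t))$, so that $\|\varphi\|\le1$ and $0\le g\le1$. Let $\delta=w-m\varphi$. From~\eqref{eq:lift},
\[
\dot m=-\tfrac14(gm+\bar g^\top\delta),\qquad\dot\delta=B(u)\delta-\dot m\,\varphi.
\]
Applying~\eqref{eq:dom} at a coordinate where $|\delta_i|$ is largest gives $\frac d{dt}\|\delta\|\le-\|\delta\|+|\dot m|$. Since $\|\bar g\|_1\le1$, we obtain
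\begin{equation}\label{eq:two}
\frac d{dt}|m|\le-\tfrac14g|m|+\tfrac14\|\delta\|,\qquad
\frac d{dt}\|\delta\|\le-\tfrac34\|\delta\|+\tfrac14g|m|.
\end{equation}
Thus $V=|m|+\frac12\|\delta\|$ satisfies
\[
\dot V\le-\tfrac18g|m|-\tfrac18\|\delta\|\le-\tfrac18gV.
\]
So $V_t\le e^{-G_t/8}V_0$. Since $\frac12\|x\|\le V\le2\|x\|$, this proves (a).

In case (b), $\delta_0=0$ and $|m_t|\le V_t\le V_0=1$. Integrating the second inequality in~\eqref{eq:two} gives $\int_0^t\|\delta\|\le G_t/3$. Hence $|m_t-1|\le\frac14(G_t+G_t/3)=G_t/3$. \qed

\subsection{Proof of Lemma~\ref{lem:metzler}}\label{app:metzler}

Fix $u\in\{-1,1\}$, and let $\ell_j$ denote the rows of $L$. The condition $Lx\ge0$ means $\|w\|\le2m$. We claim that
\[
Lx\ge0\ \text{ and }\ \ell_jx=0\quad\Longrightarrow\quad\ell_j\Lambda(u)x\ge0.
\]
Suppose $\ell_jx=m-w_i/2$, so that $w_i=2m=\|w\|$. Write $(\dot m,\dot w)=\Lambda(u)x$. Then $|\dot m|\le m/2$, and~\eqref{eq:dom} gives $\dot w_i\le-2m+m=-m$. Hence $\dot m-\dot w_i/2\ge0$. If instead $\ell_jx=m+w_i/2$, the same argument gives $\dot w_i\ge m$, and the claim follows.

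By Farkas' lemma, $\ell_j\Lambda(u)=\sum_iM_{ji}\ell_i$ for some coefficients with $M_{ji}\ge0$ for $i\ne j$. This is a feasible linear program with rational data, so a rational solution can be computed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $M_1,M_2$ from Lemma~\ref{lem:metzler}, and identify modes $1,2$ with the inputs $-1,1$. Fix a switching signal. Let $\Phi(t)$ and $\Phi^\Lambda(t)$ be the transition matrices of~\eqref{eq:switch} and~\eqref{eq:lift}. Then $\Phi(t)L=L\Phi^\Lambda(t)$ and $\Phi(t)\ge0$. Also, $L(1,0)=\mathbf 1$ and $\|L\|=3/2$. For any admissible trajectory with this input, Lemma~\ref{lem:lift}(a) gives
\[
\|\Phi(t)\|=\|\Phi(t)\mathbf 1\|=\|L\Phi^\Lambda(t)(1,0)\|\le6e^{-G_t/8}.
\]
Item (a) follows from $G_t\ge0$ and Lemma~\ref{lem:cost}(c). Item (b) follows from Lemma~\ref{lem:cost}(a).

If $\TM$ is immortal, take the trajectory in Lemma~\ref{lem:cost}(b), and solve~\eqref{eq:lift} from $x_0=(1,\varphi(z(0)))$. By Lemma~\ref{lem:lift}(b), $m_t\ge2/3$ for all $t$. Then $Lx_t$ solves~\eqref{eq:switch} and has norm at least $2/3$. This proves (c).

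Multiplying both matrices by a common denominator only rescales time. Appending a diagonal block $-I$ gives any dimension $n\ge n_0$. Undecidability follows from Lemma~\ref{lem:hooper}. \qed

\subsection{Proofs of Corollary~\ref{cor:lyap} and Theorem~\ref{thm:bounded}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:lyap}]
For given matrices, the existence of a certificate of a given size is a first-order sentence over the real numbers. Such sentences are decidable~\citep{tarski}. A certificate of either kind implies asymptotic stability. If $\beta$ existed, testing all sizes up to $\beta(K)$ would distinguish cases (b) and (c) of Theorem~\ref{thm:main}, contrary to Lemma~\ref{lem:hooper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Change the sign of the first row of $\Lambda(u)$, and take the two modes $u=\pm1$. In the notation of Appendix~\ref{app:lift}, we now have $\dot m=\frac14(gm+\bar g^\top\delta)$, and the second inequality in~\eqref{eq:two} is unchanged. For $V^\pm=|m|\pm\frac12\|\delta\|$, this gives
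\[
\dot V^+\le\tfrac38g|m|-\tfrac18\|\delta\|\le\tfrac38gV^+,\qquad
\dot V^-\ge\tfrac18g|m|+\tfrac18\|\delta\|\ge\tfrac18gV^-.
\]
If $\TM$ is immortal, the input of Lemma~\ref{lem:cost}(b) keeps $V^+$ bounded for every initial state. If $\TM$ is mortal, take any switching input, $z(0)=0$, and $x_0=(1,0)$. Then $|m_t|\ge V^-_t\ge e^{G_t/8}\to\infty$ by Lemma~\ref{lem:cost}(a). Clearing denominators and applying Lemma~\ref{lem:hooper} finishes the argument.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regq}}\label{app:regq}

\textbf{Step 1: a continuous piecewise linear field.}
Take $M_1,M_2$ from Theorem~\ref{thm:main} with $n=n_0$. Their entrywise minimum $M_0$ is Metzler. For $\theta=(y,\tau)\in\R^{n_0}\times\R$, define
\[
\chi(y,\tau)_j=\max\{0,\min\{y_j,\tau\}\}=\max\{y_j,0\}+\max\{\tau,0\}-\max\{y_j,\tau,0\}
\]
and
\[
F(\theta)=\begin{bmatrix}M_0y+(M_1-M_0)\chi(y,\tau)+(M_2-M_0)\chi(y,-\tau)\\-\tau\end{bmatrix}.
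\]
If $\tau>0$, then $\chi(y,-\tau)=0$, and if $\tau<0$, then $\chi(y,\tau)=0$. So outside finitely many hyperplanes, the Jacobian of $F$ has the form
\begin{equation}\label{eq:jac}
\begin{bmatrix}M_0+(M_\sigma-M_0)E&*\\0&-1\end{bmatrix},
\end{equation}
where $\sigma\in\{1,2\}$ and $E$ is diagonal with entries in $\{0,1\}$. The upper left block is Metzler and at most $M_\sigma$. It equals $M_1$ where $0<y_j<\tau$ for all $j$, and $M_2$ where $0<y_j<-\tau$ for all $j$.

Consider arbitrary switching among these finitely many Jacobians. The transition matrix of the upper left block is nonnegative, and it is at most a transition matrix of the pair $M_1,M_2$. If $\TM$ is mortal, it therefore decays exponentially, uniformly over signals. The last coordinate decays as $e^{-t}$, so variation of constants shows that the whole system is exponentially stable. If $\TM$ is immortal, the invariant subspace $\tau=0$ contains the trajectory of Theorem~\ref{thm:main}(c), which does not tend to zero.

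\textbf{Step 2: an MDP with this field.}
The entries of $M_\sigma-M_0$ are nonnegative and can be moved inside the maxima. Repeating linear forms where necessary, we can write
\[
F(\theta)+(1+\eta)\theta=\sum_{i=1}^rv_i\max_{a\in\{1,2,3\}}c_{i,a}^\top\theta.
\]
Here each $v_i$ is a coordinate vector or its negative, the $c_{i,a}$ are rational, and $r\le h(1+6n_0)$. Use the following states, each with three actions.
\begin{itemize}
\item For $i\le r$, all actions at state $s_i$ have feature $v_i$ and lead to $s_i'$. The total sampling mass of $s_i$ is $1/(4r)$.
\item Action $a$ at $s_i'$ has feature $(4r/\gamma)c_{i,a}$ and leads to a state $\bot$. Give these pairs positive rational masses so small that they total at most $1/4$ and contribute at most $I/4$ to $X^\top DX$ in the semidefinite order.
\item The states so far contribute a rational matrix $C_0\preceq I/2$. An $LDL^\top$ factorization gives $I-C_0=\sum_{j=1}^h\omega_jb_jb_j^\top$ with rational $\omega_j>0$ and rational $b_j$. Rescale the $b_j$ so that $\sum_j\omega_j\le1/4$. Add states $s_j''$ of mass $\omega_j$, whose actions have feature $b_j$ and lead to $\bot$.
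\item The state $\bot$ is absorbing, has zero features, and receives the remaining mass, which is at least $1/4$.
\end{itemize}
Where only the mass of a state was specified, divide it equally among the actions. Then $d>0$ and $X^\top DX=I$. Only the states $s_i$ have successors with nonzero features, so
\[
-(A_\pi+\eta I)=\sum_{i=1}^rv_ic_{i,\pi(s_i')}^\top-(1+\eta)I.
\]
Hence $F(\theta)=-(A_\pi+\eta I)\theta$ on $K_\pi$. The interiors of the cones $K_\pi$, $\pi\in\mathcal G$, are nonempty and have dense union. The modes of the switching model are therefore exactly the Jacobians considered in~\eqref{eq:jac}.

By Step~1, the model is exponentially stable if $\TM$ is mortal, and it is not asymptotically stable otherwise. The theorem follows from Lemma~\ref{lem:hooper}. \qed

\end{document}
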